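# ON THE ORDER OF THE PROJECTIONS IN A HYBRID SCHEME FOR INFINITELY MANY CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the hybrid scheme of Kohsaka and Takahashi when the projections are composed according to a countable linear order and finitely many new sets may enter at each step. We determine all orders for which strong convergence to the projection onto the intersection is guaranteed in three classes of spaces. In a smooth and strictly convex space of finite dimension at least two, they are the orders not containing $\omega^*+\omega^*$. In an infinite-dimensional Hilbert space and in $\ell^p$, $1<p<\infty$, they are the suborders of $\omega+\omega^*$ and the ordinals below $\omega^2$. In $L^p[0,1]$, $1<p<\infty$, $p\ne2$, only the suborders of $\omega+\omega^*$ remain. Then we show that, for a suitable order, the scheme can fail in the Euclidean plane even if exactly one set enters at each step.

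*2020 Mathematics Subject Classification.* 47J25, 90C25, 46B20, 06A05.

*Key words and phrases.* Convex feasibility problem, hybrid method, generalized projection, order type.

## 1. Introduction

Let $E$ be a uniformly convex Banach space whose norm is uniformly Gâteaux differentiable, and let $C_1,C_2,\dots$ be closed convex sets in $E$ with a common point. Kohsaka and Takahashi [9] found such a point by applying the hybrid method to the growing products $P_1P_2\cdots P_n$ of generalized projections. Their proof removes the factors one at a time from the left, so it depends on how the factors are arranged. For a fixed finite family, every arrangement works. We ask which arrangements of an infinite family work.

The hybrid method goes back to Haugazeau [7]; see also Bauschke and Combettes [4], Kamimura and Takahashi [8] and Nakajo and Takahashi [12]. Countable families in Banach spaces were also treated in [5]. More recently, Barshad, Gibali and Reich [3] and Barshad and Censor [2] studied products formed from infinitely many operators in a Hilbert space. Their estimates use strong quasi-nonexpansiveness, whose constant degenerates as the number of factors grows. On the other hand, Kong, Pajoohesh and Herman [10] allowed products of unbounded length in $\mathbb R^d$, without the hybrid step. They gave sufficient conditions for convergence and, developing an example of Combettes [6], a sequence whose limit is not a common point. To our knowledge, the role of the order type has not been studied.

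Let $L$ be a countably infinite linearly ordered set, let $\{C_i\}_{i\in L}$ be closed convex subsets of $E$ with $C=\bigcap_iC_i\neq\emptyset$, and let $P_i$ be the generalized projection onto $C_i$. For $F=\{i_1<\dots<i_k\}\subset L$, put $T_F=P_{i_k}\cdots P_{i_1}$, so that *smaller indices act first*; $T_\emptyset$ is the identity. An *exhaustion* is a nondecreasing sequence $\{F_n\}$ of finite sets with union $L$. With the notation of Section 2, we consider the sequence given by $x_1=x\in E$ and

$$
\begin{cases}
y_n=T_{F_n}x_n;\\
X_n=\{z\in E:\phi(z,y_n)\le\phi(z,x_n)\};\\
Y_n=\{z\in E:\langle z-x_n,Jx-Jx_n\rangle\le0\};\\
x_{n+1}=P_{X_n\cap Y_n}x\qquad(n=1,2,\dots).
\end{cases}\tag{1}
$$

We call $L$ *admissible for $E$* if $x_n\to P_Cx$ for every such family, every exhaustion and every $x$. We write $\omega$ for the order type of $\mathbb N$, $\omega^*$ for its reverse, $+$ for concatenation and $\omega^2$ for $\omega+\omega+\cdots$. The scheme of [9] has type $\omega^*$.

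In this paper, we determine the admissible orders for smooth and strictly convex spaces of finite dimension at least two, for infinite-dimensional Hilbert spaces, and for $\ell^p$ and $L^p[0,1]$ with $1<p<\infty$ (Theorem 6.1). The table shows four special cases. Here $k=k_n\uparrow\infty$, and "no" means failure for some sets, some $\{k_n\}$ and some $x$.

| Product | Type | Finite dimension $\ge2$ | $\ell^p$ | $L^p$, $p\ne2$ |
|---|---|---|---|---|
| $P_1\cdots P_k\cdots P_1$ | $\omega+\omega^*$ | yes | yes | yes |
| $(P_{2k}\cdots P_4P_2)(P_{2k-1}\cdots P_3P_1)$ | $\omega+\omega$ | yes | yes | no |
| $P_k\cdots P_0\cdots P_{-k}$ | $\omega^*+\omega$ | yes | no | no |
| $(P_2P_4\cdots P_{2k})(P_1P_3\cdots P_{2k-1})$ | $\omega^*+\omega^*$ | no | no | no |

Our counterexamples start from the classical fact that projections onto slowly turning lines move a vector with little loss of norm; see, for instance, [6, 10, 11]. The new difficulty is that a set, once introduced, keeps its place in every later product. We also give a planar counterexample with exactly one new set per step, although we do not classify the orders under this restriction. We finally apply the convergence theorem to convex minimization.

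## 2. Preliminaries

All spaces are real, smooth and uniformly convex. The duality mapping $J:E\to E^*$ is determined by $\langle z,Jz\rangle=\|z\|^2=\|Jz\|^2$. It is a homogeneous and strictly monotone bijection. If the norm is uniformly Gâteaux differentiable, $J$ is uniformly norm-to-weak* continuous on bounded sets. If $E$ is uniformly smooth, then $J$ and $J^{-1}$ are uniformly norm continuous on bounded sets; see [14].

Put $\phi(u,z)=\|u\|^2-2\langle u,Jz\rangle+\|z\|^2$. Then $\phi(u,z)\ge(\|u\|-\|z\|)^2$, $\phi(u,z)>0$ for $u\ne z$, and

$$\phi(u,z')=\phi(u,z)+\phi(z,z')+2\langle u-z,Jz-Jz'\rangle.\tag{2}$$

For a nonempty closed convex set $K$, the *generalized projection* $P_Kz$ is the minimizer of $\phi(\cdot,z)$ on $K$. By [1, 8], it is the unique $z'\in K$ satisfying

$$\langle u-z',Jz-Jz'\rangle\le0\quad(u\in K).\tag{3}$$

When the starting point $x$ is fixed, we write $H(z)=\{u:\langle u-z,Jx-Jz\rangle\le0\}$. Thus $P_{H(z)}x=z$ and $Y_n=H(x_n)$.

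**Lemma 2.1** ([1]; see also [8]). *If $u\in K$ and $z\in E$, then $\phi(u,P_Kz)+\phi(P_Kz,z)\le\phi(u,z)$.*

**Lemma 2.2** ([8]). *If $\phi(u_n,z_n)\to0$ and one of the sequences $\{u_n\}$, $\{z_n\}$ is bounded, then $\|u_n-z_n\|\to0$.*

The next lemma is the part of the argument of [9] that does not depend on the order.

**Lemma 2.3.** *Suppose that the norm is uniformly Gâteaux differentiable. Then the sequence (1) is well defined and bounded, $C\subset X_n\cap Y_n$, $\|x_n-y_n\|\to0$, and $\phi(u,x_n)-\phi(u,y_n)\to0$ for $u\in C$. If all weak cluster points of $\{x_n\}$ lie in $C$, then $x_n\to P_Cx$.*

*Proof.* Lemma 2.1 gives $C\subset X_n$, and (3) gives $C\subset Y_n$ by induction. Hence

$$\phi(x_{n+1},x_n)+\phi(x_n,x)\le\phi(x_{n+1},x)\le\phi(P_Cx,x).$$

So $\{x_n\}$ is bounded and $\phi(x_{n+1},y_n)\le\phi(x_{n+1},x_n)\to0$. The two limits follow from Lemma 2.2 and the continuity property of $J$. If $x_{n_j}\rightharpoonup v\in C$, the displayed bound and weak lower semicontinuity give $v=P_Cx$ and $\|x_{n_j}\|\to\|v\|$. Hence $x_{n_j}\to P_Cx$ by uniform convexity. □

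**Lemma 2.4.** *Let $L$ be admissible for $E$. Then every infinite subset of $L$ is admissible for $E$, and $L$ is admissible for the range $G$ of any linear projection $Q$ of norm one on $E$.*

*Proof.* For the first assertion, put $C_i=E$ at the unused indices. For the second, take $x$ and all $C_i$ in $G$. We have $Q^*Jz=Jz$ for $z\in G$. If $x_n\in G$, then $y_n\in G$, the set $X_n\cap Y_n$ is invariant under $Q$, and $\phi(Qz,x)\le\phi(z,x)$ for all $z$. Hence $x_{n+1}\in G$, and (1) gives the same sequence in both spaces. □

## 3. Strong Convergence Theorem

Note that $L$ embeds in $\omega+\omega^*$ if and only if each element has finitely many predecessors or finitely many successors. Part (a) below is a direct extension of the argument of [9].

**Theorem 3.1.** *Let $E$ be uniformly convex with a uniformly Gâteaux differentiable norm. Then $L$ is admissible for $E$ in each of the following cases:*

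(a) *$L$ embeds in $\omega+\omega^*$;*

(b) *$E$ is finite-dimensional and $\omega^*+\omega^*$ does not embed in $L$;*

(c) *$E$ is a Hilbert space or $\ell^p$, $1<p<\infty$, and $L$ is an ordinal less than $\omega^2$.*

*Proof.* For an initial segment $I$ of $L$, put $z_n(I)=T_{F_n\cap I}x_n$. Fix $u\in C$. Since $\phi(u,y_n)\le\phi(u,z_n(I))\le\phi(u,x_n)$, these sequences are bounded. If $I\subset I'$ are initial segments differing by one element, Lemmas 2.1 and 2.3 give

$$\phi(z_n(I'),z_n(I))\le\phi(u,x_n)-\phi(u,y_n)\to0.$$

By Lemma 2.2,

$$\|z_n(I')-z_n(I)\|\to0\quad\text{whenever } I'\setminus I\text{ is finite}.\tag{4}$$

Lemma 2.1 also gives

$$\phi(w,z_n(I'))\le\phi(w,z_n(I))\quad\text{if } w\in C_i\text{ for all } i\in I'\setminus I.\tag{5}$$

Put $L_i=\{j:j\le i\}$, and note that $z_n(L_i)\in C_i$ for large $n$. Pass to a subsequence with $x_n\rightharpoonup v$. Then $y_n\rightharpoonup v$, and by Lemma 2.3 it suffices to prove $v\in C$.

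(a) For each $i$, either $L_i$ or $L\setminus L_i$ is finite. So $z_n(L_i)\rightharpoonup v$ by (4), and $v\in C_i$.

(b) We claim that if $I'\setminus I$ is well ordered and $z_n(I)\to w$, then $w\in C_i$ for all $i\in I'\setminus I$ and $z_n(I')\to w$. Suppose that $i\in I'\setminus I$ and that $w\in C_j$ for all $j<i$ outside $I$. Then $z_n(L_i\setminus\{i\})\to w$ by (5), so $z_n(L_i)\to w$ by (4), and $w\in C_i$. Transfinite induction and one more use of (5) prove the claim.

For each $i$, one of $L_i$ and $L\setminus L_i$ is well ordered. In the first case, the claim with $I=\emptyset$ gives $v\in C_i$. In the second, take a further subsequence with $z_n(L_i)\to w\in C_i$. The claim gives $y_n\to w$, so $v=w\in C_i$.

(c) In the Hilbert case, put $p=2$. Choose initial segments $\emptyset=I_0\subset\dots\subset I_k=L$ whose successive differences are finite or of type $\omega$. We may assume that $z_n(I_j)\rightharpoonup w_j$ and $\|z_n(I_j)\|\to R_j$ for every $j$. By (4),

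$$w_j\in C_i\quad(i\in I_{j+1}\setminus I_j).\tag{6}$$

We record the norm lost in the weak limit in an additional coordinate. In $\hat E=E\oplus_p\mathbb R$, put $\hat z_j=(w_j,t_j)$, where $t_j=(R_j^p-\|w_j\|^p)^{1/p}$. Let $\hat J$ and $\hat\phi$ refer to $\hat E$. Then

$$\lim_n\phi(a,z_n(I_j))=\hat\phi((a,0),\hat z_j)\quad(a\in E).$$

This is clear in a Hilbert space. In $\ell^p$, it follows from coordinatewise convergence and the formula $Jz=\|z\|^{2-p}|z|^{p-1}\operatorname{sgn}z$.

By (5) and (6), $\hat\phi((w_j,0),\hat z_{j+1})\le\hat\phi((w_j,0),\hat z_j)$. If $\tau_j$ is the last coordinate of $\hat J\hat z_j$, then (2) turns this into

$$\hat\phi(\hat z_j,\hat z_{j+1})\le2t_j(\tau_j-\tau_{j+1}).$$

Thus either $\hat z_{j+1}=\hat z_j$ or $\tau_{j+1}<\tau_j$. But $\hat z_k=\hat z_0$, because $\|x_n-y_n\|\to0$. So all $\hat z_j$ coincide. Hence $w_j=v$ for all $j$, and (6) gives $v\in C$. □

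## 4. Products of Projections onto Cones

In this section, $E$ is uniformly convex and uniformly smooth. Its modulus of smoothness

$$\rho(\delta)=\sup\{\tfrac12(\|z+h\|+\|z-h\|)-1:\|z\|=1,\ \|h\|\le\delta\}$$

is $o(\delta)$ as $\delta\to0$. If $\|z\|=1$ and $\|z-z'\|\le\delta$, then

$$\|z'\|\le2+2\rho(\delta)-\|2z-z'\|\le\langle z',Jz\rangle+2\rho(\delta).\tag{7}$$

By (3), the projection onto a closed convex cone is positively homogeneous. By Lemma 2.1 with $u=0$, it does not increase norms.

**Lemma 4.1.** *Let $K$ be a closed convex cone and let $d(z,K)\le\delta\|z\|$ with $\delta\le1/2$. Then $\|P_Kz\|\ge(1-4\rho(\delta))\|z\|$.*

*Proof.* Assume $\|z\|=1$, and take $z'\in K$ with $\|z-z'\|\le\delta$. By (3) with $u=z'+P_Kz$, we have $\langle z',Jz\rangle\le\|z'\|\|P_Kz\|$. Now use (7) and $\|z'\|\ge1/2$. □

For $0\ne\nu\in E^*$, write $P_\nu$ for the projection onto $\ker\nu$. By (3),

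$$z'=P_\nu z\iff\langle z',\nu\rangle=0\ \text{ and }\ Jz-Jz'\in\mathbb R\nu.\tag{8}$$

In this case $\phi(z',z)=\|z\|^2-\|z'\|^2$, and $Jz'$ is the unique point of least norm in $Jz+\mathbb R\nu$. In particular, it depends continuously on $\nu$.

A *chain* is a finite sequence $\nu_0,\dots,\nu_m$ of unit functionals with $\|\nu_j-\nu_{j-1}\|\le1/2$. Its *cost* is $4\sum_j\rho(\|\nu_j-\nu_{j-1}\|)$. Its *forward* and *backward products* are

$$A=P_{\nu_m}\cdots P_{\nu_0},\qquad B=P_{\nu_0}\cdots P_{\nu_m}.$$

Fine subdivisions of a Lipschitz path of unit functionals are chains of arbitrarily small cost. If the cost is at most $\varepsilon<1$, Lemma 4.1 gives

$$\|Az\|\ge(1-\varepsilon)\|z\|\quad(z\in\ker\nu_0),\qquad\|Bz\|\ge(1-\varepsilon)\|z\|\quad(z\in\ker\nu_m).\tag{9}$$

Moreover,

$$P_{\nu_{j-1}}(\ker\nu_j)=\ker\nu_{j-1}.\tag{10}$$

Indeed, let $z\in\ker\nu_{j-1}$ and $z(t)=J^{-1}(Jz+t\nu_{j-1})$. As $|t|\to\infty$, we have $t^{-1}\langle z(t),\nu_j\rangle\to\langle J^{-1}\nu_{j-1},\nu_j\rangle\ge1/2$. So $z(t)\in\ker\nu_j$ for some $t$, and $P_{\nu_{j-1}}z(t)=z$ by (8).

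**Lemma 4.2.** *Let $V$ be a linear subspace of $E^*$, let $\nu_0\in V$ be a unit functional and let $z\in\ker\nu_0$. Let $\Lambda\subset Jz+V$ be a line with $d(0,\Lambda)<\|z\|$, and let $0<\varepsilon<1$. For each of the following properties, there is a chain in $V$, starting at $\nu_0$ and of cost at most $\varepsilon$, which has that property:*

(a) *$JAz\in\Lambda$;*

(b) *$Bz'=z$ for some $z'$ with $Jz'\in\Lambda$ and $(1-\varepsilon)\|z'\|\le\|z\|$.*

*Proof.* If $Jz\in\Lambda$, use the chain $\nu_0$. Otherwise write $\Lambda=\zeta+\mathbb R\mu$ with $\|\zeta\|<\|z\|$, and put $\tilde\mu=Jz-\zeta$. Then $\mu,\tilde\mu\in V$ are linearly independent. Put $\nu(t)=\mu\cos t+\tilde\mu\sin t$, and choose $t_0\in(-\pi,0]$ with $\langle z,\nu(t_0)\rangle=0$.

Changing the signs of both $\mu$ and $\tilde\mu$ if necessary, we may assume that the segment from $\nu_0$ to $\nu(t_0)$ misses $0$. Normalizing and subdividing it, we get a chain of cost at most $\varepsilon/2$ whose projections all fix $z$. We continue this chain by the normalizations of $\nu(t_j)$, where $t_0<\dots<t_m=\pi$ is a fine partition containing $0$.

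Put $z_0=z$. For (a), let $z_j=P_{\nu(t_j)}z_{j-1}$. For (b), use (10) to choose $z_j\in\ker\nu(t_j)$ with $P_{\nu(t_{j-1})}z_j=z_{j-1}$. In both cases $Jz_j=\zeta+\alpha_j\mu+\beta_j\tilde\mu$ by (8). As the mesh tends to $0$, (9) gives $\|z_j\|\to\|z\|$ uniformly in $j$. Hence the $\alpha_j,\beta_j$ stay bounded, and $\max_j\|z_j-z_{j-1}\|\to0$ by Lemma 2.2.

Put $c_j=\langle z_j,\nu'(t_j)\rangle$. Since $\langle z_j,\nu(t_j)\rangle=0$,

$$(\beta_j\cos t_j-\alpha_j\sin t_j)c_j=\langle z_j,Jz_j-\zeta\rangle\ge\|z_j\|(\|z_j\|-\|\zeta\|).$$

For fine partitions, the right side has a positive lower bound independent of the partition, and hence so has $|c_j|$. Since $\max_j|c_j-c_{j-1}|\to0$, all $c_j$ have the same sign when the mesh is small. Taking $t_j=0$ and $t_j=\pi$, we see that $\beta_j$ changes sign. Choose $j$ with $\beta_{j-1}\beta_j\le0$.

For (a), continuity gives $t\in[t_{j-1},t_j]$ with $JP_{\nu(t)}z_{j-1}\in\Lambda$. We replace $t_j$ by $t$ and end the chain there. For (b), some point $Jz'$ of the segment $[Jz_{j-1},Jz_j]$ lies on $\Lambda$. Then $P_{\nu(t_{j-1})}z'=z_{j-1}$ and $\|z'\|\le\|z_j\|$, and we end the chain at $t_{j-1}$. □

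**Lemma 4.3.** *Let $V\subset E^*$ be a linear subspace with $\dim V\ge2$. If $Jz-Jw\in V$ and $\|w\|<\|z\|$, then a finite product of projections $P_\nu$ with $\nu\in V$ maps $z$ to $w$.*

*Proof.* Choose unit functionals $\nu_0,\mu\in V$ vanishing at $z$ and $w$, respectively. Apply Lemma 4.2(a) to $\Lambda=Jw+\mathbb R\mu$. Then $P_\mu Az=w$ by (8). □

In the examples below, we describe the family, its order and the exhaustion by writing down the products $T_{F_n}$. Each factor has its own index. Blocks of factors can be given equal lengths by adding copies of the set $E$.

**Theorem 4.4.** *Let $E$ be uniformly convex and uniformly smooth.*

(a) *If $\dim E\ge2$, then $\omega^*+\omega^*$ is not admissible for $E$.*

(b) *If $\dim E=\infty$, then $\omega^*+\omega$ is not admissible for $E$.*

*Proof.* Let $\|x\|=1$. It suffices to find cones $C_i$ such that $x\notin C$ and $T_{F_n}x=\lambda_nx$, where $(1-2^{-n})^2\le\lambda_n\le1$. Indeed, suppose that $x_n=t_nx$ with $0<t_n\le1$, and put $t_{n+1}=t_n(1+\lambda_n)/2$. If $\lambda_n<1$, then

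$$X_n=\{z:\langle z,Jx\rangle\le t_{n+1}\}\subset Y_n,$$

so $x_{n+1}=t_{n+1}x$. The same conclusion holds if $\lambda_n=1$. Thus $\{x_n\}$ converges to a positive multiple of $x$, which is not in $C$.

(a) Take a unit vector $w$ linearly independent of $x$. For $0\le s\le1$, let $K(s)$ be the convex cone generated by $w$ and $(1-s)x+sw$. Since $0\notin[x,w]$, there is a constant $M$ with $d(z,K(s'))\le M|s-s'|\|z\|$ for $z\in K(s)$. By Lemma 4.1, for large $N=N(n)$ the product

$$A_n=P_{K(1)}\cdots P_{K(2/N)}P_{K(1/N)}$$

maps $x$ to $\lambda w$ with $1-2^{-n}\le\lambda\le1$. It fixes the nonnegative multiples of $w$. Define $B_n$ in the same way with $x$ and $w$ interchanged, and take $T_{F_n}=B_1\cdots B_nA_1\cdots A_n$.

(b) Suppose that $A_k,B_k$ $(k<n)$ have been defined as finite products of projections $P_\nu$. Choose a unit vector $w_n$ in all the hyperplanes used so far. Lemma 4.3 gives such products $A_n,B_n$ with $A_nx=(1-2^{-n})w_n$ and $B_nw_n=(1-2^{-n})x$. Take $T_{F_n}=B_n\cdots B_1A_1\cdots A_n$. □

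## 5. Counterexamples in $\ell^p$ and $L^p$

For the remaining orders, we first prescribe a divergent sequence and then construct sets which produce it. Let $1<p<\infty$ and $1/p+1/q=1$. We treat two spaces together.

- In $E=\ell^p$, label the unit vector basis as $x,g_0,g_1,\dots,f_0,f_1,\dots$. For a finite set $S$ of the $g_k,f_k$, let $E(S)$ be the span of $S\cup\{x\}$.
- In $E=L^p[0,1]$, let $x=1$ and let the $g_k,f_k$ be independent centered Gaussian variables of norm one. Let $E(S)$ consist of the elements of $E$ measurable with respect to the variables in $S$.

In both cases, $J(E(S))$ is the corresponding *linear* subspace of $E^*$. Also, $J$ maps the span of two disjointly supported vectors onto the span of their images. Put

$$\sigma(z)=\langle x,Jz\rangle,\qquad E_n=E(\{g_0,\dots,g_{n+1},f_0,\dots,f_n\}),\qquad V_n=\{\nu\in J(E_n):\langle x,\nu\rangle=0\}.$$

By disjointness or independence, $V_n$ annihilates $E(\{g_k,g_{k+1}\})$ when $k>n+1$. The functional $Jg_0\in V_n$ annihilates it for every $k\ge1$.

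**Lemma 5.1.** *For each $\kappa>0$, there is $c\in(0,1)$ with the following property. For every $\delta>0$, there are a closed half-space $D\ni0$, an integer $M$ and sequences $\{u_n\},\{v_n\}$ such that, with $a_n=P_Du_n$:*

(a) *$\{u_n\}$ does not converge strongly. In (1), if $y_k=P_Dx_k$ for all $k\le M$, then $x_{M+1}=u_1$. If $x_k=u_n$ and $y_k=v_n$, then $x_{k+1}=u_{n+1}$.*

(b) *$a_n,v_n\in E(\{g_{k(n)},g_{k(n)+1}\})$, where $1\le k(n)\le n$ and $k(n)\to\infty$.*

(c) *$c/8\le\|v_n\|<\|a_n\|\le c/2$, and $|\sigma(a_n)|,|\sigma(v_n)|<\kappa\|v_n\|$.*

(d) *The numbers $d_n=|\sigma(a_n)-\sigma(v_n)|$ satisfy $d_n\le\delta$ and $\|a_n\|-\|v_n\|\ge cd_n/20$.*

*Proof.* Put $\xi(t)=g_1$ on $[0,1]$. On $[k,k+1]$, $k\ge1$, let $\xi(t)$ be the normalization of $(k+1-t)g_k+(t-k)g_{k+1}$. Let $s(t)$ be the normalization of $\eta x+\xi(t)$, where $\eta>0$. The numbers $c=\langle s(t),Jx\rangle\in(0,1)$ and $\sigma(s(t))$ do not depend on $t$; in $L^p$, this is because all $\xi(t)$ have the same distribution. Since $\sigma(g_1)=0$, we can fix $\eta$ so that $|\sigma(s(t))|<\kappa/2$.

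Choose a $C^1$ function $r$ on $[0,\infty)$ with $r'<0$, $r(0)=c/2$, $r(1)=c/6$ and $r>c/7$. The path $\gamma=rs$ is $C^1$ on each $[k,k+1]$, and $\phi(\gamma,x)=r^2-2cr+1$. Hence

$$\langle\gamma',J\gamma-Jx\rangle=(r-c)r'>0,\qquad\langle\gamma,Jx-J\gamma\rangle=r(c-r)\ge c^2/14.\tag{11}$$

Choose a partition $0=t_1<t_2<\cdots\to\infty$ containing all positive integers, and put $a_n=\gamma(t_n)$. By (11), $a_{n+1}\in H(a_n)$ for all $n$ if the partition is fine enough on each $[k,k+1]$.

Put $D=H(a_1)$. It contains $0$ by (11). It also contains the whole path, because

$$\langle\gamma(t)-a_1,Jx-Ja_1\rangle=r(t)\Big(c-\frac c2\langle s(t),Js(0)\rangle\Big)-\frac{c^2}4\le0.$$

Here we use $s(t)=s(0)$ for $t\le1$ and $r(t)\le c/6$ for $t\ge1$.

Run (1) with all sets equal to $D$. If $Jx_k\in[Jx,Ja_1]$, then $P_Dx_k=a_1$ by (3), and $X_k\cap Y_k$ is a half-space containing $D$ with outer normal $Jx-Ja_1$. Hence $Jx_{k+1}\in[Jx,Ja_1]$. By Theorem 3.1(a), these iterates converge to $a_1$. Put $u_1=x_{M+1}$ for a large $M$, and $u_n=a_n$ for $n\ge2$. Since $D\subset H(u_1)$, we have

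$$P_Du_n=a_n,\qquad u_n\ne u_{n+1}\in H(u_n)\quad(n\ge1).$$

The subsequence $\{\gamma(k)\}$ of $\{u_n\}$ does not converge strongly.

Put $\mu_n=Jx-Ju_{n+1}$. By strict monotonicity of $J$,

$$\langle u_n-u_{n+1},\mu_n\rangle\ge\langle u_n-u_{n+1},Ju_n-Ju_{n+1}\rangle>0.\tag{12}$$

So the function $\lambda\mapsto\phi(u_{n+1},J^{-1}(Ju_n-\lambda\mu_n))$ has negative derivative at $0$. It tends to $\infty$, so it returns to its initial value at some $\lambda_n>0$. Define $v_n$ by $Jv_n=Ju_n-\lambda_n\mu_n$. Then (b) holds, and

$$\phi(w,v_n)-\phi(w,u_n)=2\lambda_n\langle w-u_{n+1},\mu_n\rangle\quad(w\in E).\tag{13}$$

If $x_k=u_n$ and $y_k=v_n$, this says that $X_k=H(u_{n+1})$. Since $u_{n+1}\in Y_k$, we obtain (a).

By (11), (13) with $w=0$, and $\|\mu_n\|\le2$,

$$\|u_n\|^2-\|v_n\|^2\ge\lambda_nc^2/7,\qquad|\sigma(u_n)-\sigma(v_n)|\le2\lambda_n.$$

We must replace $u_1$ by $a_1$ here. We have $v_1\in H(u_2)$ by (13), while $a_1\notin H(u_2)$ by the computation (12). So $\lambda_1$ stays away from $0$ as $M\to\infty$ and $u_1\to a_1$. Hence, for large $M$ and all $n$,

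$$\|a_n\|^2-\|v_n\|^2\ge\lambda_nc^2/8,\qquad d_n\le5\lambda_n/2.$$

As $\|a_n\|\le c/2$, it follows that $\|a_n\|-\|v_n\|\ge c\lambda_n/8\ge cd_n/20$.

Finally, $\phi(u_{n+1},v_n)=\phi(u_{n+1},u_n)$. By Lemma 2.2, we can make $\sup_n\|a_n-v_n\|$ as small as we wish, by first making $\sup_n\|a_{n+1}-a_n\|$ small and then taking $M$ large. This gives the remaining inequalities in (c) and (d). □

**Lemma 5.2.** *Let $\{a_n\},\{v_n\}$ be as in Lemma 5.1.*

(a) *Given lines $\Lambda_n\subset Ja_n+V_n$ with $d(0,\Lambda_n)<\|a_n\|$, there are finite products $A_n$ of projections $P_\nu$ such that the points $b_n=A_n\cdots A_1a_n$ satisfy $Jb_n\in\Lambda_n$ and $\|b_n\|>\|v_n\|$.*

(b) *Given lines $\Lambda_n\subset Jv_n+V_n$ with $d(0,\Lambda_n)<\|v_n\|$, there are such products $B_n$ and points $w_n$ with $Jw_n\in\Lambda_n$, $B_1\cdots B_nw_n=v_n$ and $\|w_n\|<(\|a_n\|+\|v_n\|)/2$.*

*Proof.* Let $N_k$ consist of $1,\dots,k$ and all $n$ such that $V_k$ does not annihilate both $a_n$ and $v_n$. These sets increase with $k$, and they are finite by Lemma 5.1(b). Given numbers $\eta_n\in(0,1)$, put $\varepsilon_k=2^{-k}\min_{n\in N_k}\eta_n$. Then

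$$\sum_{k:\,n\in N_k}\varepsilon_k\le\eta_n.\tag{14}$$

We construct chains inductively. The $k$th lies in $V_k$ and costs at most $\varepsilon_k$. The first starts at $Jg_0$, and each later one starts where its predecessor ends.

(a) Choose $\eta_n$ with $(1-\eta_n)\|a_n\|>\max\{\|v_n\|,d(0,\Lambda_n)\}$, and let $A_k$ denote the forward products. Suppose that $n-1$ chains are constructed. Those with $n\notin N_k$ come first, and they fix $a_n$. Moreover, $a_n$ is annihilated by the functional at which the next chain starts. By (9) and (14), the point $z=A_{n-1}\cdots A_1a_n$ satisfies $\|z\|\ge(1-\eta_n)\|a_n\|$. It lies in the kernel of the current functional, and $Jz\in Ja_n+V_n$ by (8). So Lemma 4.2(a) supplies the $n$th chain. The same estimate gives $\|b_n\|\ge(1-\eta_n)\|a_n\|$.

(b) Choose $\eta_n$ with $\|v_n\|/(1-\eta_n)<(\|a_n\|+\|v_n\|)/2$, and let $B_k$ denote the backward products. Again, the chains with $n\notin N_k$ fix $v_n$. Applying (10) along the others, we find $z$ in the kernel of the current functional with $B_1\cdots B_{n-1}z=v_n$. Then $\|z\|\ge\|v_n\|$ and $Jz\in Jv_n+V_n$. Lemma 4.2(b) supplies the $n$th chain and $w_n$. By (9) and (14), $(1-\eta_n)\|w_n\|\le\|v_n\|$. □

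**Theorem 5.3.** *Let $1<p<\infty$.*

(a) *If $p\ne2$, then $\omega+\omega$ is not admissible for $L^p[0,1]$.*

(b) *$\omega+1+\omega^*$ is not admissible for $\ell^p$.*

(c) *$\omega^2$ is not admissible for $\ell^p$.*

*Proof.* In each case we apply Lemma 5.1, with $\delta=1$ except in (b). The set $D$ receives the least index and is the only set used in the first $M$ steps. All sets will contain $0$. By Lemma 5.1(a), it suffices to arrange that $T_{F_{M+n}}u_n=v_n$ for all $n$.

(a) We use the asymmetric function of Opial's example [13]. Divide $[0,1]$ into four $f_n$-measurable sets of measures $1/6,1/3,1/4,1/4$. Let $h_n$ and $h_n'$ be the normalizations of the functions with values $(2,-1,0,0)$ and $(0,0,1,-1)$ on these sets. Both have mean zero, and $\sigma(h_n')=0$. However, $\sigma(h_n)$ is a fixed positive multiple of $2^{p-1}-2\ne0$. Take $\kappa=|\sigma(h_n)|$. By Lemma 5.1(c), Lemma 5.2(a) applies to

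$$\Lambda_n=\frac{\sigma(a_n)}{\sigma(h_n)}Jh_n+\mathbb RJh_n'.$$

The resulting $b_n$ lies in the span of $h_n$ and $h_n'$, so it is a mean-zero function of $f_n$. Hence $J(E_k)$ annihilates $b_n$ for $k<n$. Lemma 4.3 with $V=J(E_n)$ gives a product $B_n$ with $B_nb_n=v_n$, and $B_1,\dots,B_{n-1}$ fix $b_n$. Take

$$T_{F_{M+n}}=B_n\cdots B_1A_n\cdots A_1P_D.$$

(b) Put $e=2^{-1/p}(x+g_0)$, $K=\operatorname{span}\{e,f_0\}$ and $\nu=Jx-Jg_0$. Then $\sigma(e)=2^{-1/q}>1/2$, $\langle x,\nu\rangle=1$, and $\nu$ annihilates $K$. Take $\kappa=1/2$. Since $E^*$ is uniformly smooth, we can choose $\delta$ so that

$$\|Jw+t\nu\|\le\|w\|+c|t|/40\qquad(w\in K,\ \|w\|\ge c/8,\ |t|\le\delta).$$

Apply Lemma 5.2(b) to the lines $(\sigma(v_n)/\sigma(e))Je+\mathbb RJf_0$. We obtain products $B_n$ and points $w_n\in K$ with $\sigma(w_n)=\sigma(v_n)$ and $\|w_n\|\ge\|v_n\|$. Put

$$\zeta_n=Jw_n+(\sigma(a_n)-\sigma(v_n))\nu\in Ja_n+V_n.$$

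By Lemma 5.1(d),

$$\|\zeta_n\|\le\|w_n\|+cd_n/40\le\|w_n\|+\tfrac12(\|a_n\|-\|v_n\|)<\|a_n\|.$$

So Lemma 5.2(a) applies to the lines $\zeta_n+\mathbb RJf_n$. Since $Jb_n-Jw_n$ annihilates $K$, we have $P_Kb_n=w_n$. Take

$$T_{F_{M+n}}=B_1\cdots B_nP_KA_n\cdots A_1P_D.$$

(c) Choose $\kappa$ with $(2\kappa)^{q-1}=1/4$, and apply Lemma 5.2(a) to the lines $\sigma(a_n)Jx+\mathbb RJf_n$. We arrange the sets in rows $0,1,2,\dots$. The rows act in this order, and within a row the sets act in the order of insertion. So the index set embeds in $\omega^2$. Finitely many sets are inserted at stage $n$, and $F_{M+n}$ indexes those present after that stage. Row $0$ begins with $D$ and receives the hyperplanes of $A_n$ at stage $n$. It then maps $u_n$ to $b_n$, and the other rows must map $b_n$ to $v_n$.

Before stage $n$, we assume that there are unit vectors $w_1=x,w_2,\dots,w_N\in E_{n-1}$ with the following properties:

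- the rows beyond $N$ are empty;
- the numbers $\pi_k=\langle w_k,Jw_{k+1}\rangle$ lie in $(0,1]$, and $\prod_{k<N}\pi_k>1/2$;
- every set in row $k\ge1$ contains $aw_k+bf_m$ whenever $|a|\le c/8$, $b\in\mathbb R$ and $m\ge n$.

For $n=1$, take $N=1$ and leave row $1$ empty.

*The old rows.* Choose $\|b_n\|=R_1>\dots>R_N>\|v_n\|$. Put $\beta_1=\sigma(a_n)$ and $\beta_{k+1}=\beta_k/\pi_k$. Then $|\beta_k|\le2\kappa R_k<R_k$. So there are points $z_1=b_n,z_2,\dots,z_N$ with

$$\|z_k\|=R_k,\qquad Jz_k\in\beta_kJw_k+\mathbb RJf_n.$$

Since $w_k$ and $f_n$ have disjoint supports, $z_k=aw_k+bf_n$ with $|a|=R_k(|\beta_k|/R_k)^{q-1}\le c/8$. Thus the sets already in row $k$ contain $z_k$.

For $k<N$, the functional $Jz_k-Jz_{k+1}$ belongs to $V=\{\nu\in J(E_n):\langle w_k,\nu\rangle=0\}$. By Lemma 4.3, we can append to row $k$ hyperplanes with normals in $V$ whose product maps $z_k$ to $z_{k+1}$. They contain $w_k$ and all $f_m$ with $m>n$. Now rows $1,\dots,N$ map $b_n$ to $z_N$.

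*The new rows.* Take a Lipschitz path on the unit sphere of $E_n$ from $w_N$ through $z_N/R_N$ to $v_n/\|v_n\|$. Subdivide it into points

$$w_N,\ \dots,\ w_{N'}=z_N/R_N,\ \dots,\ w_{N''}=v_n/\|v_n\|\qquad(N<N'<N'').$$

By (7), a fine subdivision satisfies

$$\prod_{k<N''}\pi_k>\frac12,\qquad R:=R_N\prod_{N'<k\le N''}\langle w_k,Jw_{k-1}\rangle>\|v_n\|,$$

with all factors positive. For $N'<k\le N''$, put the closed span of $w_k,f_{n+1},f_{n+2},\dots$ in row $k$. Its projection maps $w_{k-1}$ to $\langle w_k,Jw_{k-1}\rangle w_k$. So these rows map $z_N$ to $Rw_{N''}$. Finally, append to row $N''$ the half-space $\{z:\langle z,Jw_{N''}\rangle\le\|v_n\|\}$, whose projection maps $Rw_{N''}$ to $v_n$.

Since $\|v_n\|\ge c/8$, the three properties hold for $n+1$ with $N''$ in place of $N$. This completes the proof. □

## 6. Classification of the Admissible Orders

Combining the preceding results, we obtain our main theorem.

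**Theorem 6.1.** *Let $L$ be a countably infinite linearly ordered set and let $1<p<\infty$.*

(a) *Let $E$ be smooth and strictly convex with $2\le\dim E<\infty$. Then $L$ is admissible for $E$ if and only if $\omega^*+\omega^*$ does not embed in $L$.*

(b) *Let $E$ be an infinite-dimensional Hilbert space or $\ell^p$. Then $L$ is admissible for $E$ if and only if $L$ embeds in $\omega+\omega^*$ or is isomorphic to an ordinal less than $\omega^2$.*

(c) *Let $E=L^p[0,1]$ with $p\ne2$. Then $L$ is admissible for $E$ if and only if $L$ embeds in $\omega+\omega^*$.*

*Proof.* All these spaces are uniformly convex and uniformly smooth. Sufficiency is Theorem 3.1. Necessity in (a) follows from Theorem 4.4(a) and Lemma 2.4.

An infinite-dimensional Hilbert space contains an isometric copy of $\ell^2$, and $L^p[0,1]$ contains one of $\ell^p$, as the range of a projection of norm one. Let $L$ be admissible in case (b) or (c). By Lemma 2.4 and Theorems 4.4 and 5.3, $L$ contains none of

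$$\omega^*+\omega^*,\qquad\omega^*+\omega,\qquad\omega+1+\omega^*,\qquad\omega^2.$$

Suppose that $L$ does not embed in $\omega+\omega^*$. Then some $i\in L$ has infinitely many elements on each side, and each side contains $\omega$ or $\omega^*$. If either side contained $\omega^*$, then $L$ would contain one of the first three types above. So $L$ is well ordered, contains $\omega+\omega$, and has type less than $\omega^2$. This proves (b). In case (c), it contradicts Theorem 5.3(a). □

Theorems 3.1(a) and 6.1(c) give the answer under the hypotheses of [9].

**Corollary 6.2.** *A countably infinite linear order is admissible for every uniformly convex Banach space with a uniformly Gâteaux differentiable norm if and only if it embeds in $\omega+\omega^*$.*

The examples so far introduce many sets at one step. We now show that merely rearranging the factors of $P_1P_2\cdots P_n$ can also lead to a wrong limit.

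**Theorem 6.3.** *There are a linear order on $\mathbb N$, closed convex sets $C_1,C_2,\dots$ in the Euclidean plane with $C\ne\emptyset$, and a point $x$ such that the sequence (1) with $F_n=\{1,\dots,n\}$ converges to a point outside $C$.*

*Proof.* Identify the plane with $\mathbb C$ and take $x=0$. By (3), we have $x_{n+1}=z$ provided that

$$z-x_n\perp x_n,\qquad|z-x_n|=|z-y_n|,\qquad z\in\mathbb R_+x_n+\mathbb R_+(y_n-x_n).\tag{15}$$

Put $\Lambda(\theta)=2+\mathbb Re^{i\theta}$. For a small $\Theta>0$ and a large $M$, begin with the sets

$$C_1=\dots=C_M=[1,2],\qquad C_{M+1}=\Lambda(-\Theta),\qquad C_{M+2}=\Lambda(0),$$

acting in this order. Each later set will be a line $\Lambda(\theta)$ inserted between $C_M$ and $C_{M+2}$. So $C=\{2\}$.

We have $x_{M+1}=1-2^{-M}$, $y_{M+1}=1+\sin^2\Theta+i\sin\Theta\cos\Theta$ and $y_{M+2}=1+\sin^2\Theta$. By (15), as $M\to\infty$ we get $x_{M+2}\to1+it$ and $x_{M+3}\to(1+it)(1-i\lambda)$, where

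$$t=\frac{\tan\Theta}2,\qquad\lambda=\frac{t^2+\sin^4\Theta}{2t(1+\sin^2\Theta)}.$$

Note that $\lambda\sim t/2$ as $\Theta\to0$. So for small $\Theta$ and large $M$, we have $x_{M+3}=re^{ih}$ with $\Theta/5<h<\Theta/3$ and $1<r\cos h<r<1+\Theta$.

We prescribe the rest of the sequence. Put $m_0=h^{-4/3}$. For $m=m_0,m_0+1,\dots$, define

$$h_m=m^{-3/4},\qquad r_{m_0}=r,\qquad r_{m+1}=\frac{r_m}{\cos(h_m+h_{m+1})},\qquad z_m=r_me^{\pm ih_m},$$

with alternating signs beginning with $+$. Since $\sum h_m^2=O(m_0^{-1/2})$, the $r_m$ increase to a limit $r_\infty$, which is close to $1$ when $\Theta$ is small. Thus $1<\operatorname{Re}z_m<2$ and $z_m\to r_\infty\notin C$. Put

$$v_m=r_{m+1}\Big(\cos h_{m+1}+\sqrt{\sin h_m\sin(h_m+2h_{m+1})}\Big).$$

Then $z_{m+1}-z_m\perp z_m$ and $|z_{m+1}-z_m|=|z_{m+1}-v_m|$. Also, $(v_m-z_m)/h_m$ is close to $\sqrt3\mp i$, so the last condition in (15) holds. Hence $x_n=z_m$ and $y_n=v_m$ imply $x_{n+1}=z_{m+1}$.

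The formula for $v_m$ shows that

$$\varepsilon_m:=-\log\frac{2-v_m}{2-\operatorname{Re}z_m}=h_m\,G(h_m,h_{m+1}/h_m,r_m),$$

where $G$ is a fixed function, smooth near $(0,1,1)$, with $G(0,1,1)=\sqrt3$. Each argument of $G$ changes by $O(m^{-3/2})$ from $m$ to $m+1$. So $\log(\varepsilon_m/\varepsilon_{m+1})=3/(4m)+O(m^{-3/2})$, uniformly for small $\Theta$. Thus $\varepsilon_m-\varepsilon_{m+1}$ is positive and of order $m^{-7/4}$, while $\varepsilon_m^2$ is of order $m^{-3/2}$. For small $\Theta$, we obtain

$$0<\varepsilon_m-\varepsilon_{m+1}\le\varepsilon_m^2/4\quad(m\ge m_0).\tag{16}$$

Suppose that the lines present have angles $\theta_1,\dots,\theta_k=0$ in their order of action. Put $\theta_0=0$ and $W=-\sum_j\log\cos(\theta_j-\theta_{j-1})$. The whole product maps $z_m$ to $2-e^{-W}(2-\operatorname{Re}z_m)$. So it remains to insert one angle at each step in such a way that $W$ takes the successive values $\varepsilon_m$.

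For the list $0,-\Theta,0$, we have $W=O(\Theta^2)$, whereas $\varepsilon_{m_0}$ is of order $\Theta$. Inserting a suitable positive angle of size $O(\sqrt\Theta)$ before the last $0$, we get $W=\varepsilon_{m_0}$ and $\sum_j|\theta_j-\theta_{j-1}|\le1$.

Now suppose that $W=\varepsilon_m$ and $\sum_j|\theta_j-\theta_{j-1}|\le1$, and let $\Delta$ be the largest of the gaps $|\theta_j-\theta_{j-1}|$. Since $-\log\cos s\le s^2$ for $|s|\le1$, we have $\Delta\ge\varepsilon_m$. Bisecting this gap lowers $W$ by

$$-\log(1-\tan^2(\Delta/2))\ge\Delta^2/4\ge\varepsilon_m^2/4.$$

By (16) and continuity, inserting a suitable angle inside the gap gives $W=\varepsilon_{m+1}$. This leaves the sum of the gaps unchanged, and the induction is complete. □

## 7. Application to a Convex Minimization Problem

Theorem 3.1(c) allows several infinite groups of constraints to be processed one after another.

**Theorem 7.1.** *Let $E$ be a Hilbert space or $\ell^p$, $1<p<\infty$. Let $f:E\to(-\infty,\infty]$ be proper, lower semicontinuous and convex, and let $f_{j,i}:E\to\mathbb R$ $(1\le j\le k,\ i\in\mathbb N)$ be continuous and convex. Suppose that the problem of minimizing $f$ subject to all constraints $f_{j,i}\le0$ has a finite optimal value $\alpha$ and a nonempty solution set $S$. Let $P_0$ and $P_{j,i}$ be the generalized projections onto $\{f\le\alpha\}$ and $\{f_{j,i}\le0\}$. Then the sequence (1) with*

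$$y_n=P_0(P_{k,n}\cdots P_{k,1})\cdots(P_{1,n}\cdots P_{1,1})x_n$$

*converges strongly to $P_Sx$.*

*Proof.* The sets have intersection $S$, and their order has type $\omega\cdot k+1<\omega^2$. Apply Theorem 3.1(c). □

## References

[1] Y. I. Alber, *Metric and generalized projection operators in Banach spaces: properties and applications*, in Theory and Applications of Nonlinear Operators of Accretive and Monotone Type (A. G. Kartsatos, Ed.), Marcel Dekker, New York, 1996, pp. 15–50.

[2] K. Barshad and Y. Censor, *Strong convergence, perturbation resilience and superiorization of Generalized Modular String-Averaging with infinitely many input operators*, arXiv:2603.14270.

[3] K. Barshad, A. Gibali and S. Reich, *The generalized modular string averaging procedure and its applications to iterative methods for solving various nonlinear operator theory problems*, Numer. Algorithms **94** (2023), 1797–1818.

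[4] H. H. Bauschke and P. L. Combettes, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res. **26** (2001), 248–264.

[5] H. H. Bauschke and P. L. Combettes, *Construction of best Bregman approximations in reflexive Banach spaces*, Proc. Amer. Math. Soc. **131** (2003), 3757–3766.

[6] P. L. Combettes, *Hilbertian convex feasibility problem: convergence of projection methods*, Appl. Math. Optim. **35** (1997), 311–330.

[7] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.

[8] S. Kamimura and W. Takahashi, *Strong convergence of a proximal-type algorithm in a Banach space*, SIAM J. Optim. **13** (2002), 938–945.

[9] F. Kohsaka and W. Takahashi, *Iterative scheme for finding a common point of infinitely many convex sets in a Banach space*, J. Nonlinear Convex Anal. **5** (2004), 407–414.

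[10] T. Y. Kong, H. Pajoohesh and G. T. Herman, *String-averaging algorithms for convex feasibility with infinitely many sets*, arXiv:1807.00234.

[11] E. Kopecká and A. Paszkiewicz, *Strange products of projections*, Israel J. Math. **219** (2017), 271–286.

[12] K. Nakajo and W. Takahashi, *Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups*, J. Math. Anal. Appl. **279** (2003), 372–379.

[13] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc. **73** (1967), 591–597.

[14] W. Takahashi, *Nonlinear Functional Analysis: Fixed Point Theory and its Applications*, Yokohama Publishers, Yokohama, 2000.
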